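\documentclass{article}
\usepackage{amsthm,amssymb,amsmath,algorithm,algorithmic,natbib,geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\mF}{\mathcal{F}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mU}{\mathcal{U}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Alt}{\mathrm{Alt}}
\newcommand{\Dmax}{\bar\Delta}
\newcommand{\eps}{\varepsilon}
\newcommand{\alg}{\texttt{SEQ-AUDIT}}

\title{Asymptotically Optimal Instance-Dependent Regret for\\ Piecewise-Stationary Combinatorial Semi-Bandits}
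\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the instance-dependent high-probability regret of piecewise-stationary combinatorial semi-bandits, including its leading constant. To each vector $\mu$ of base-arm means we attach the value $c(\mu)$ of a linear program. It plays the role that the Lai--Robbins and Graves--Lai constants play for stationary bandits. For every action set, every Lipschitz reward function and every fixed number of segments, the smallest regret that can be guaranteed with probability $1-\delta$ in the neighborhood of an instance is
$(2+o(1))\sqrt{\log(1/\delta)\sum_{t\le T}c(\mu_t)}$, as $T\to\infty$ and $\delta\to0$ with $\delta\ge1/T$.
It is attained by a new algorithm, \alg, with no assumption on segment lengths or on the sizes of the changes. For linear rewards with $K$ base arms and super arms of size $m$, the worst case over fixed instances is $\sqrt{(K-m)T\log(1/\delta)/2}$, whatever the action set.

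The same quantity bounds the expected regret from below. For matroids, which include $K$-armed and top-$m$ bandits, we match this bound. When the means lie in a narrow range around $p$, the optimal expected regret is asymptotic to $\sqrt{2p(1-p)(K-m)N^*T}$. Here $N^*$ counts only changes of the optimal super arm and need not be known. We also show that this conclusion about expected regret fails for general action sets.
\end{abstract}

\section{Introduction}
The theory of the stochastic multi-armed bandit (MAB) problem has two parts. The minimax part describes the hardest instance for a given horizon $T$. The instance-dependent part fixes the reward distributions and identifies the leading term of the regret exactly. It began with \citet{lai85}, and \citet{graves97} extended it to structured problems through a linear program whose solution prescribes how often each action should be explored.

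In a combinatorial semi-bandit (CMAB), the agent plays a set of base arms, called a super arm, and observes the reward of each member \citep{chen13}. For stationary CMAB, the Graves--Lai program again gives the instance-dependent lower bound \citep{combes15}. In the \emph{piecewise-stationary} model, the distributions are constant on each of $N$ segments and change at unknown times.

Algorithms for this model are usually divided into two groups. \emph{Passively adaptive} algorithms forget old data \citep{auer02,garivier11}. \emph{Actively adaptive} algorithms test for changes and restart \citep{liu18,cao19,auer19,besson22}. \citet{zhou20} brought the active approach to CMAB. Their algorithm \texttt{GLR-CUCB} has expected regret of order $\sqrt{NKT\log T}/\Delta_{\rm change}^2$, where $K$ is the number of base arms and $\Delta_{\rm change}$ is the size of the smallest change, provided all segments are long. They also proved a minimax lower bound of order $\sqrt{NKT}$. They asked for an optimal algorithm, and for one that does not restart when the optimal super arm stays the same.

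Later work removed prior knowledge of $N$ \citep{chen21,wei21} and, for MAB, replaced $N$ by the number of changes of the best arm \citep{suk22,abbasi23,zhangm26}. These are minimax results up to logarithmic factors. The instance-dependent theory is much less developed. Small regret before a change forces large regret after it, so $\sqrt T$ regret is unavoidable even with fixed gaps \citep{garivier11,lattimore20}. This trade-off has been characterized on a noiseless family \citep{zhangx26}, and high-probability lower bounds of the right order are known for adversarial MAB \citep{gerchinovitz16}. We know of no analogue of the Lai--Robbins theorem, even for two arms. It has therefore been unclear how the regret really depends on the gaps, the action set and the reward function, and how exploration should be allocated.

Our contributions are as follows.
\begin{itemize}
\item We define a complexity $c(\mu)$ and prove that the optimal regret at confidence $1-\delta$ is $(2+o(1))\sqrt{\log(1/\delta)\sum_tc(\mu_t)}$ (Theorems~\ref{thm:up} and~\ref{thm:low}). The lower bound holds for every policy and in the neighborhood of every instance. The upper bound is attained by \alg\ with one tuning parameter. Neither $N$ nor $\Delta_{\rm change}$ appears in the leading term.
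\item For linear rewards we evaluate $c(\mu)$ for every action set (Proposition~\ref{prop:linear}). Each base arm outside the optimal super arms contributes about half its variance, regardless of the gaps.
\item Without knowing the number of changes, \alg\ has expected regret $O(\sqrt{N^*T}+N\log^{5/2}T)$, where $N^*$ counts only changes of the optimal super arms (Theorem~\ref{thm:exp}). For matroids of rank $m$, the leading term is of order $\sqrt{(K-m)N^*T}$, a factor $\sqrt m$ below the gap-free worst case. Its constant matches our lower bound as the range of the means shrinks (Corollary~\ref{cor:exact}).
\item For general action sets, the expected regret can exceed $\sqrt{NT\sup_\mu c(\mu)}$ by a factor of order $m^{1/4}$ (Proposition~\ref{prop:sep}). So no theorem of the same generality as our high-probability result holds in expectation with this constant.
\end{itemize}

Section~\ref{sec:pf} states the problem and defines $c(\mu)$. Section~\ref{sec:alg} describes the algorithm. Sections~\ref{sec:ub} and~\ref{sec:lb} give the upper and lower bounds, and Section~\ref{sec:con} concludes. Complete proofs are in the appendices.

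\section{Problem Formulation and Background}\label{sec:pf}
We define the model in Section~\ref{sec:model}, the complexity in Section~\ref{sec:c}, and the sequential tests used by the algorithm in Section~\ref{sec:audit}.

\subsection{Piecewise-Stationary Combinatorial Semi-Bandits}\label{sec:model}
Let $\mK=\{1,\dots,K\}$ be the base arms and $\mF\subseteq2^{\mK}$ the super arms. Every base arm $k$ belongs to some super arm, and we fix one, $S^{(k)}$. The rewards $X_{k,t}\in[0,1]$ are independent over $k$ and $t$, with mean vectors $\mu_1,\dots,\mu_T$ fixed in advance. In round $t$ the agent plays $S_t\in\mF$, observes only $(X_{k,t})_{k\in S_t}$, and earns expected reward $r_{\mu_t}(S_t)$, where $r$ is known. Rewards are \emph{linear} if $r_\mu(S)=\sum_{k\in S}\mu_k$.

\begin{assumption}[$L$-Lipschitz]\label{as:lip}
For all $\mu,\lambda\in[0,1]^K$ and $S\in\mF$, we have $|r_\mu(S)-r_\lambda(S)|\le L\big(\sum_{k\in S}(\mu_k-\lambda_k)^2\big)^{1/2}$.
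\end{assumption}

Monotonicity of $r$ is not needed. Write $\Delta_\mu(S)=\max_{S'}r_\mu(S')-r_\mu(S)$.

\begin{assumption}[Gaps]\label{as:gap}
All $\mu_t$ lie in a known closed set $\Theta\subseteq I^K$, where $I\subset(0,1)$ is a compact interval of length $D>0$. For some $\Delta>0$, every gap $\Delta_\mu(S)$ with $\mu\in\Theta$ is either $0$ or at least $\Delta$.
\end{assumption}

The largest such set is denoted $\Theta(I,\Delta)$. Any finite collection of vectors in $(0,1)^K$ lies in some $\Theta(I,\Delta)$, and smaller sets $\Theta$ encode prior structure. Let $\Dmax$ be the largest gap on $\Theta$, and let $\rho=\Delta/(2L\sqrt K)$. The two assumptions imply
\begin{equation}\label{eq:sep}
\mu\in\Theta,\ \|\lambda-\mu\|_\infty<\rho\quad\Longrightarrow\quad\text{every super arm optimal for $\lambda$ is optimal for $\mu$.}
\end{equation}

Let $N-1$ be the number of rounds at which $\mu_t$ changes. Let $N^*-1\le N-1$ be the number of rounds at which the set of optimal super arms changes.

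\begin{definition}[Regret]
The regret is $R(T)=\sum_{t=1}^T\Delta_{\mu_t}(S_t)$, and the expected regret is $\mR(T)=\E R(T)$.
\end{definition}

This is the regret of \citet{zhou20} with an exact oracle. Throughout, $\mF$, $r$ and $\Theta$ are fixed while $T\to\infty$, and $O(\cdot)$ and $o(\cdot)$ may depend on them. Our algorithm replaces each observation $X$ by a Bernoulli draw with mean $X$, and our lower bounds use Bernoulli rewards. We therefore take all rewards to be Bernoulli.

\subsection{The Cost of Ruling Out Hidden Changes}\label{sec:c}
Let $\mU(\mu)$ be the set of base arms that belong to no optimal super arm of $\mu$. The \emph{hidden alternatives} to $\mu$ are
\[
\mH(\mu)=\{\lambda\in\Theta:\ \lambda_k=\mu_k\text{ for all }k\notin\mU(\mu),\ \ g_\mu(\lambda)>0\},\qquad g_\mu(\lambda)=\max_Sr_\lambda(S)-\max_Sr_\mu(S).
\]
After a change from $\mu$ to $\lambda\in\mH(\mu)$, a formerly optimal super arm gives the same feedback as before but loses $g_\mu(\lambda)\ge\Delta$ per round.

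For an allocation $n\in[0,\infty)^{\mF}$, put $|n|=\sum_Sn_S$, $n(k)=\sum_{S\ni k}n_S$ and $\KL_n(\mu,\lambda)=\sum_kn(k)\,\kl(\mu_k,\lambda_k)$, where $\kl$ is the binary relative entropy.

\begin{definition}[Complexity]\label{def:c}
\[
c(\mu)=\inf\Big\{\sum_Sn_S\Delta_\mu(S):\ n\ge0,\ \ \KL_n(\mu,\lambda)\ge g_\mu(\lambda)\text{ for all }\lambda\in\mH(\mu)\Big\}.
\]
\end{definition}

Replacing $g_\mu(\lambda)$ by $1$ gives the Graves--Lai program. Here, an alternative must be ruled out at a rate proportional to the loss it would cause. By \eqref{eq:sep} and Pinsker's inequality, $n_S\equiv\Dmax/(2\rho^2)$ is feasible, so $c^*=\sup_\Theta c$ is finite. The lower bounds use the definition in the following form:
\begin{equation}\label{eq:dual}
c(\mu)>0,\ \ x>\sum_Sn_S\Delta_\mu(S)\quad\Longrightarrow\quad\KL_n(\mu,\lambda)<\frac{x\,g_\mu(\lambda)}{c(\mu)}\ \text{ for some }\lambda\in\mH(\mu).
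\end{equation}
Indeed, the allocation $(c(\mu)/x)\,n$ costs less than $c(\mu)$, so it is infeasible.

For MAB with $\Theta=\Theta(I,\Delta)$ and best mean $\mu^*$, the constraints decouple and
\[
c(\mu)=\sum_{k:\mu_k<\mu^*}(\mu^*-\mu_k)\max_{x\in I,\ x\ge\mu^*+\Delta}\frac{x-\mu^*}{\kl(\mu_k,x)},
\]
where an empty maximum is $0$. For an interval $I'$, let $v^+(I')$ and $v^-(I')$ be the maximum and minimum of $x(1-x)$ on $I'$. Write $v^\pm=v^\pm(I)$.

\begin{proposition}[Linear rewards]\label{prop:linear}
For linear rewards and any action set, $c(\mu)\le v^+|\mU(\mu)|/2$. Conversely, suppose an interval $I'\subseteq I$ contains $[\mu_k,\mu_k+2\min_{S\ni k}\Delta_\mu(S)]$ for each $k\in\mU(\mu)$. If $\Theta=\Theta(I,\Delta)$ with $\Delta$ small enough in terms of $\mu$, then $c(\mu)\ge v^-(I')|\mU(\mu)|/2$.
\end{proposition}

\begin{remark}
Weighing loss against information in this way is closely related to the decision-estimation coefficient of \citet{foster21}. The proof of Proposition~\ref{prop:linear} is a Kiefer--Wolfowitz argument \citep{kiefer60}. For MAB, its allocation is the inverse-gap weighting of \citet{abe99}.
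\end{remark}

\subsection{Sequential Audits}\label{sec:audit}
Let $M=\lceil\log^2T\rceil$. An \emph{audit} of a super arm $S$ is a sequential experiment that uses only fresh samples and tries to confirm that $S$ is optimal. It may \emph{pass} at any time. If it has not passed after $M$ rounds, it raises an \emph{alarm}. We use two audits.

\paragraph{The LP audit, with parameter $\beta\ge3$.} Let $\Alt(S)=\{\lambda\in\Theta:\Delta_\lambda(S)\ge\Delta\}$. Play each $S^{(k)}$ for $\lceil\sqrt\beta\rceil$ rounds, and let $\tilde\mu$ be a point of $\Theta$ nearest in sup norm to the empirical means. Let $w\ge0$ minimize $\sum_{S'}w_{S'}\Delta_{\tilde\mu}(S')$ subject to
\begin{equation}\label{eq:lp}
|w|\le\log\beta,\qquad\KL_w(\tilde\mu,\lambda)\ge\Delta_\lambda(S)\quad\text{for all }\lambda\in\Alt(S),
\end{equation}
with $w=0$ if this is infeasible. Then play batches $j=1,2,\dots$. Batch $1$ plays each $S'$ for $\lceil(1+1/\log\beta)\beta w_{S'}\rceil$ rounds. Batch $j\ge2$ plays each $S^{(k)}$ for $2^j\lceil\beta\rceil$ rounds. With $n$ the allocation and $\hat\mu$ the empirical means of batch $j$ alone, the audit passes after that batch if
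\begin{equation}\label{eq:test}
\KL_n(\hat\mu,\lambda)\ge\beta\Delta_\lambda(S)+j+K\log(1+|n|)\quad\text{for all }\lambda\in\Alt(S).
\end{equation}

\paragraph{The duel audit, with parameter $a>0$.} This audit is for the \emph{matroid case}: rewards are linear and $\mF$ is the set of bases of a matroid of rank $m<K$. For $k\notin S$, let $E_k=\{j\in S:S-j+k\in\mF\}$, which is nonempty. Put $\eps_T=(\log T)^{-1/3}$. Play $S$ for $\lfloor M/2\rfloor$ rounds to obtain empirical means $\hat\mu_j$. Draw $k\notin S$ uniformly, let $j$ minimize $\hat\mu_j$ over $E_k$, and set $h=\hat\mu_j+2\eps_T$. Now play $S-j+k$, and pass as soon as the running sum of $h-X_{k,t}$ reaches $a$.

\begin{remark}
Audits are truncated tests of power one \citep{robbins74}. Building a detector from repeated one-sided tests goes back to \citet{lorden71}, and pausing observation when the data favor the current state appears in \citet{banerjee13}. The two-stage design of the LP audit follows \citet{chernoff59} and \citet{kiefer63}; see also \citet{garivier16}.
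\end{remark}

\section{The \alg\ Algorithm}\label{sec:alg}
\alg\ (Algorithm~\ref{alg:main}) keeps an \emph{incumbent} super arm $S$. Time is divided into \emph{slots} of $2M$ rounds, and slots are grouped into \emph{blocks} of about $B$ rounds. One random slot in each block is used to audit the incumbent, and the other slots exploit it. An alarm triggers a fresh estimate of the means, which determines the incumbent of the next block. The variable $\phi$ grows with the number of alarms and lets the block length adapt.

\begin{algorithm}[ht]
\caption{The \alg\ Algorithm}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE horizon $T$, an audit, and a block-length rule $B(t,\phi)$.
\STATE \textbf{Initialization:} $S\leftarrow$ any super arm; $\phi\leftarrow2$; $t\leftarrow0$.
\WHILE{$t<T$}
\STATE $J\leftarrow\lceil B(t,\phi)/(2M)\rceil$; draw $U$ uniformly from $\{1,\dots,J\}$; $S'\leftarrow S$.
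\STATE Play $S$ during slots $1,\dots,U-1$ of the block.
\STATE Audit $S$, starting at the beginning of slot $U$.
\IF{the audit raises an alarm}
\STATE Play each $S^{(k)}$ for $\lfloor M/K\rfloor$ rounds, obtaining empirical means $\hat\mu$.
\STATE $S'\leftarrow\arg\max_{S''}r_{\hat\mu}(S'')$; $\phi\leftarrow\phi+2/\phi$.
\ENDIF
\STATE Play $S$ until the end of slot $J$.
\STATE $S\leftarrow S'$; $t\leftarrow t+2MJ$.
\ENDWHILE
\end{algorithmic}
\end{algorithm}

\begin{remark}
A change-point detector lets exploitation continue until there is strong evidence of a change. An audit interrupts exploitation until there is evidence that $S$ is still optimal. Ambiguous data then cost only a few extra rounds. A change that leaves $S$ optimal causes no restart, except with negligible probability or when it falls inside an audit.
\end{remark}

\section{Regret Upper Bound}\label{sec:ub}
For high-probability statements, let $\delta=\delta_T\to0$ with $\delta\ge1/T$, and write $\ell=\log(1/\delta)$. This includes the level $\delta=1/T$ at which \texttt{GLR-CUCB} runs its detector.

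A sequence of instances, indexed by $T$, is \emph{convergent} if the number $N$ of segments is fixed, the mean vector of segment $i$ tends to some $\mu^i$, and its length $T_i$ satisfies $T_i/T\to\alpha_i\ge0$. Its average complexity is $\bar c=\sum_i\alpha_ic(\mu^i)$. The main example has fixed mean vectors, in which case $\bar c=\lim\frac1T\sum_tc(\mu_t)$.

\begin{theorem}\label{thm:up}
Fix $\gamma>0$. Run \alg\ with the LP audit, $\beta=\sqrt\ell$ and $B=\gamma\sqrt T$. On every convergent sequence of instances, with probability at least $1-\delta$,
\[
R(T)\le\Big(\underbrace{\bar c/\gamma}_{(a)}+\underbrace{\gamma}_{(b)}+o(1)\Big)\sqrt{T\ell}.
\]
\end{theorem}

Term (a) is the cost of the audits. Term (b) is the loss from exploiting an outdated incumbent. The number of segments does not enter (b), because these losses have exponential tails and one unusually long delay dominates their sum.

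\begin{corollary}\label{cor:up}
With probability at least $1-\delta$:
\begin{enumerate}
\item ($\bar c>0$ is known) $\gamma=\sqrt{\bar c}$ gives $R(T)\le(2+o(1))\sqrt{\bar c\,T\ell}$.
\item ($\bar c$ is unknown, $c^*>0$) $\gamma=\sqrt{c^*}$ gives $R(T)\le(2+o(1))\sqrt{c^*T\ell}$, uniformly over all instances with a fixed number of segments.
\item (Linear rewards, super arms of size $m<K$) $\gamma=\sqrt{(K-m)/8}$ gives $R(T)\le(1+o(1))\sqrt{(K-m)T\ell/2}$, uniformly in the same sense.
\end{enumerate}
\end{corollary}

For expected regret we let the block length adapt. Call an audit a \emph{$(C,b)$-audit} if the following hold uniformly over $S\in\mF$ and $\mu\in\Theta$, when the mean stays equal to $\mu$ during the audit. If $S$ is optimal, the alarm probability is at most $T^{-3}$ for large $T$, and the expected regret is at most $C+o(1)$. If $S$ is not optimal, the alarm probability is at least $(b-o(1))\Delta_\mu(S)$.

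\begin{theorem}\label{thm:exp}
Run \alg\ with a $(C,b)$-audit and $B(t,\phi)=\frac2\phi\sqrt{Cb\,(t+T/\log T)}$. Uniformly over all instances,
\[
\mR(T)\le(2+o(1))\big(\sqrt{N^*}+1\big)\sqrt{CT/b}+O(N\log^{5/2}T).
\]
\end{theorem}

\begin{corollary}\label{cor:exp}
Without knowledge of $N$ or $N^*$, \alg\ achieves $\mR(T)=O(\sqrt{N^*T}+N\log^{5/2}T)$. In the matroid case it achieves
\[
\mR(T)\le(1+o(1))\big(\sqrt{v^++2D}+\sqrt{2D}\big)\big(\sqrt{N^*}+1\big)\sqrt{2(K-m)T}+O(N\log^{5/2}T).
\]
\end{corollary}

\begin{remark}
In the matroid case the gap $\Delta$ affects only lower-order terms. Some gap assumption is necessary. Taking $m$ independent copies of the hard instance of \citet{zhou20}, whose gaps vanish with $T$, forces regret $\Omega(\sqrt{mNKT})$ on a partition matroid.
\end{remark}

The proofs are in Appendix~\ref{app:up}. They rest on two lemmas, in which the mean stays equal to $\mu\in\Theta$ during the audit.

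\begin{lemma}[LP audit]\label{lem:lp}
Let $3\le\beta\le\sqrt{\log T}$ and let $T$ be large.
\begin{enumerate}
\item If $S$ is not optimal, the audit passes with probability at most $e^{-\beta\Delta_\mu(S)}$.
\item If $S$ is optimal, the alarm probability is at most $T^{-3}$ and the expected regret is $O(\beta\log\beta)$, uniformly in $\mu$.
\item If $S$ is optimal, $\beta\to\infty$ and $\mu\to\mu^\circ$, the expected regret is at most $(c(\mu^\circ)+o(1))\beta$.
\end{enumerate}
\end{lemma}

\begin{lemma}[Duel audit]\label{lem:duel}
The duel audit is a $(C,b)$-audit with $C=a+1$ and $b=\dfrac{2a}{(K-m)(v^++2D(a+1))}$.
\end{lemma}

Theorem~\ref{thm:up} follows by applying Lemma~\ref{lem:lp} segment by segment. For Theorem~\ref{thm:exp}, audits cost $C/B$ per round and outdated play costs $B/b$ per alarm. After $A$ alarms, our choice of $B$ makes these rates approximately the two partial derivatives of $2\sqrt{CAt/b}$. The total cost therefore does not depend on when the alarms occur, and adapting to $N^*$ does not change the leading constant.

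\section{Regret Lower Bound}\label{sec:lb}
The first lower bound is local. It applies around every instance and modifies only a vanishing fraction of the rounds.

\begin{theorem}\label{thm:low}
Take a convergent sequence of instances with fixed mean vectors and $\bar c>0$, and let $\eta>0$. For all large $T$ and every policy, one can replace the means on one interval of $O(\sqrt{T\ell})$ rounds by a single vector of $\Theta$ so that
\[
\Prob\Big(R(T)>(2-\eta)\sqrt{\bar c\,T\ell}\Big)>\delta.
\]
The implied constant depends on $\eta$ and on the sequence, but not on the policy.
\end{theorem}

\begin{proof}
(Sketch) Suppose the policy spends regret $x$ on the original instance. By \eqref{eq:dual}, there are a hidden alternative with gap $g$ and a window of about $\bar cT\ell/(gx)$ rounds in which the policy collects fewer than $\ell$ nats of evidence against it. Insert this alternative in the window. With probability above $\delta$, the policy behaves as on the original instance. It then pays both $x$ and $\bar cT\ell/x$. Appendix~\ref{app:low} gives the full proof.
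\end{proof}

The modified instances have the same $\bar c$, so Corollary~\ref{cor:up}(1) matches Theorem~\ref{thm:low}. The next theorem concerns expected regret.

\begin{theorem}\label{thm:lowexp}
Suppose $c(\mu)\ge c_0>0$ for some $\mu\in\Theta$. Let $H\to\infty$ and $T/H\to\infty$. For every policy there is an instance with $N\le2H+1$ and
\[
\mR(T)\ge(2-o(1))\sqrt{c_0HT}.
\]
If every $\lambda\in\Theta$ has the same optimal super arms as some $\mu\in\Theta$ with $c(\mu)\ge c_0$, the instance can be chosen with $N^*\le H+1$.
\end{theorem}

\begin{corollary}\label{cor:exact}\mbox{}
\begin{enumerate}
\item Fix $N\ge3$. The smallest regret that a policy can guarantee with probability $1-\delta$ on all instances with at most $N$ segments is $(2\sqrt{c^*}+o(1))\sqrt{T\ell}$.
\item Suppose rewards are linear, all super arms have size $m<K$, and $1/2$ is interior to $I$. For $\Theta=\Theta(I,\Delta)$ and every such action set, $c^*\to(K-m)/8$ as $\Delta\to0$.
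\item In the matroid case, let $\Theta=\Theta(I,\Delta)$ with $\Delta$ small enough. Let $H\to\infty$ with $H=o(T/\log^5T)$. The minimax expected regret $\mR^*$ over instances with $N^*\le H+1$ and $N\le2H+1$ satisfies
\[
\sqrt{v^-}-o(1)\ \le\ \frac{\mR^*}{\sqrt{2(K-m)HT}}\ \le\ \sqrt{v^++2D}+\sqrt{2D}+o(1).
\]
Both constants tend to $\sqrt{p(1-p)}$ as $I$ shrinks to a point $p$.
\end{enumerate}
\end{corollary}

Part 3 does not extend to all action sets, even when $I$ is narrow.

\begin{proposition}\label{prop:sep}
For every $m\ge40$ there is a problem with linear rewards, $K=3m$, super arms of size $m$, and $D$ as small as desired, with the following property. We have $c^*\le m/4$, but as $T/H\to\infty$ every policy has $\mR(T)\ge(\frac1{64}-o(1))\,m^{3/4}\sqrt{HT}$ on some instance with $N\le2H+1$.
\end{proposition}

Expected regret depends on tests with constant error probability, for which the number of alternatives matters. At high confidence, only the least distinguishable alternative matters.

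\section{Conclusion and Future Work}\label{sec:con}
One linear program determines the high-probability regret of piecewise-stationary CMAB, for every action set and Lipschitz reward function. It also determines the expected regret of matroid semi-bandits when the means are close together. Both bounds are attained by repeatedly confirming that the current super arm is optimal.

Our results are asymptotic, and several questions remain. We have not found the exact constant for expected regret outside the narrow-range matroid case, and Proposition~\ref{prop:sep} shows that it must be a different quantity. Corollary~\ref{cor:up}(1) uses the number $\bar c$, and we do not know the exact price of not knowing it. Finally, the duel audit runs in polynomial time, but the LP audit need not. An efficient version, and a theory for approximation oracles, are left open.

\newpage
\appendix
\begin{center}\textbf{\Large Appendices}\end{center}

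\section{Proof of Proposition~\ref{prop:linear}}
Write $\mU=\mU(\mu)$ and $\Delta_S=\Delta_\mu(S)$. The case $\mU=\emptyset$ is trivial. Since $\kl(x,y)=\int_x^y\frac{z-x}{z(1-z)}\,dz$, we have
\begin{equation}\label{eq:quad}
\frac{(y-x)^2}{2v^+(I')}\le\kl(x,y)\le\frac{(y-x)^2}{2v^-(I')}\qquad\text{for }x,y\in I'.
\end{equation}
Let $n$ maximize $\sum_{k\in\mU}\log n(k)-\sum_Sn_S\Delta_S$ over allocations supported on suboptimal super arms. A maximizer exists because the linear term dominates at infinity. Put $e_k=1/n(k)$. The optimality conditions are
\begin{equation}\label{eq:kkt}
\sum_{k\in S\cap\mU}e_k\le\Delta_S,\qquad\text{with equality if }n_S>0.
\end{equation}
The inequality also holds for optimal $S$, where the sum is empty. Multiplying by $n_S$ and summing gives $\sum_Sn_S\Delta_S=|\mU|$.

\emph{Upper bound.} Let $\lambda\in\mH(\mu)$, let $S$ be optimal for $\lambda$, and put $z_k=\lambda_k-\mu_k$. By \eqref{eq:kkt}, the inequality $z-e\le z^2/(4e)$, and \eqref{eq:quad},
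\[
g_\mu(\lambda)=\sum_{k\in S\cap\mU}z_k-\Delta_S\le\sum_{k\in S\cap\mU}(z_k-e_k)\le\frac14\sum_{k\in\mU}n(k)z_k^2\le\frac{v^+}2\KL_n(\mu,\lambda).
\]
So $(v^+/2)\,n$ is feasible, and its cost is $v^+|\mU|/2$.

\emph{Lower bound.} For each $S$ with $n_S>0$, obtain $\lambda^S$ from $\mu$ by adding $2e_k$ to each coordinate $k\in S\cap\mU$. By \eqref{eq:kkt}, these coordinates stay in $I'$ and $g_\mu(\lambda^S)\ge\Delta_S$. There are finitely many vectors $\lambda^S$, so all of them lie in $\mH(\mu)$ once $\Delta$ is small. Every feasible $w$ then satisfies
\[
\frac2{v^-(I')}\sum_{k\in S\cap\mU}w(k)e_k^2\ge\Delta_S\qquad\text{whenever }n_S>0.
\]
Multiplying by $n_S$ and summing gives $\sum_{k\in\mU}w(k)e_k\ge v^-(I')|\mU|/2$. By \eqref{eq:kkt}, the left side is at most $\sum_Sw_S\Delta_S$. \qed

\section{Detailed Proofs of Theorems~\ref{thm:up} and~\ref{thm:exp}}\label{app:up}
\subsection{Proof of Lemma~\ref{lem:lp}}
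\emph{Part 1.} Condition on the history before batch $j$, which fixes its allocation $n$. The vector $\hat\mu$ takes at most $(1+|n|)^K$ values, and each value has probability at most $e^{-\KL_n(\hat\mu,\mu)}$. Since $\mu\in\Alt(S)$, condition \eqref{eq:test} holds with probability at most $e^{-\beta\Delta_\mu(S)-j}$. Summing over $j\ge1$ proves the claim.

\emph{Part 2.} Consider batch $j\ge2$ and put $q=2^j\lceil\beta\rceil$. By Hoeffding's inequality, $\|\hat\mu-\mu\|_\infty\le\rho/2$ except with probability $2Ke^{-q\rho^2/2}$. On this event, \eqref{eq:sep} and Pinsker's inequality give $\KL_n(\hat\mu,\lambda)\ge q\rho^2/2$ for all $\lambda\in\Alt(S)$. This exceeds $\beta\Dmax+j+K\log(1+Kq)$ for all $j\ge j_0$, where $j_0$ does not depend on $\beta$. Hence, given that batch $2$ is reached, the expected number of remaining rounds is $O(\beta)$. The earlier stages take $O(\beta\log\beta)=o(M)$ rounds, and the regret bound follows. The last batch that fits into $M$ rounds has $j\ge j_0$ and $q=\Omega(M)$. So the alarm probability is $e^{-\Omega(M)}\le T^{-3}$.

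\emph{Part 3.} By \eqref{eq:sep}, $S$ is optimal for $\mu^\circ$. Fix $\eps>0$. We first find an allocation $w^\circ$ whose cost at $\mu^\circ$ is below $c(\mu^\circ)+\eps$ and which satisfies
\begin{equation}\label{eq:strict}
\KL_{w^\circ}(\mu^\circ,\lambda)>\Delta_\lambda(S)\qquad\text{for all }\lambda\in\Alt(S).
\end{equation}
Take a nearly optimal allocation in Definition~\ref{def:c} and multiply it by a factor slightly above $1$. Then \eqref{eq:strict} holds on $\mH(\mu^\circ)$. Now add mass $z$ to every optimal super arm, which costs nothing. The subsets of $\Alt(S)$ on which \eqref{eq:strict} fails are compact and decrease with $z$. Their intersection is empty, because every $\lambda\in\Alt(S)\setminus\mH(\mu^\circ)$ differs from $\mu^\circ$ on some optimal super arm. So one of these sets is empty, which gives $w^\circ$. By compactness, \eqref{eq:strict} still holds when $\mu^\circ$ is replaced by any nearby vector.

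By Hoeffding's inequality, $\|\tilde\mu-\mu\|_\infty\le\beta^{-1/5}$ except with probability $2Ke^{-\beta^{1/10}/2}$. The exceptional event contributes $o(\beta)$ to the expected regret, so assume it does not occur. For large $\beta$, the allocation $w^\circ$ is feasible in \eqref{eq:lp}, and the value of that program is at most $c(\mu^\circ)+\eps$. Evaluating the cost of $w$ at $\mu$ instead of $\tilde\mu$ changes it by $O(\beta^{-1/5}\log\beta)$. The regret up to the end of batch $1$ is therefore at most $(c(\mu^\circ)+\eps+o(1))\beta$.

The function $\kl$ is convex in its first argument, and its derivative in that argument is bounded on $I\times I$ by a constant $Z$. So for batch $1$ and every $\lambda\in\Alt(S)$,
\[
\KL_n(\hat\mu,\lambda)\ge\beta\Delta_\lambda(S)+\frac{\beta\Delta}{\log\beta}-Z\sum_kn(k)|\hat\mu_k-\tilde\mu_k|.
\]
The last sum has expectation $O(\sqrt{\beta\log\beta}+\beta^{4/5}\log\beta)=o(\beta/\log\beta)$. By Markov's inequality, \eqref{eq:test} holds after batch $1$ with probability $1-o(1)$. Later batches thus contribute $o(1)\cdot O(\beta)$. Since $\eps$ was arbitrary, the claim follows. \qed

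\subsection{Proof of Lemma~\ref{lem:duel}}
Except with probability $e^{-\Omega(M\eps_T^2)}=o(T^{-3})$, every $\hat\mu_i$ with $i\in S$ is within $\eps_T$ of $\mu_i$. Condition on such estimates and on $k$. For large $T$,
\[
\mu_j+\eps_T\le h\le\min_{i\in E_k}\mu_i+3\eps_T\le1.
\]

Suppose $S$ is optimal, so that $\mu_k\le\mu_j$. The first phase has no regret. Each later round has regret $\mu_j-\mu_k\le h-\mu_k$. The running sum never exceeds $a+1$, so Wald's identity bounds the expected regret by $a+1$. The sum has drift at least $\eps_T$. By Hoeffding's inequality, it fails to reach $a$ in the remaining rounds with probability $e^{-\Omega(M\eps_T^2)}$.

Suppose $S$ is not optimal, and let $g_k=\mu_k-\min_{i\in E_k}\mu_i$. For any two bases $S$ and $S'$ there is a bijection $\pi:S'\setminus S\to S\setminus S'$ with $\pi(k)\in E_k$ for all $k$ \citep{brualdi69}. Hence
\begin{equation}\label{eq:exch}
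r_\mu(S')-r_\mu(S)\le\sum_{k\in S'\setminus S}g_k.
\end{equation}
Let $z=\mu_k-h$, so that $g_k-3\eps_T\le z\le D$. If $z>0$, put $\theta=2z/(v^++2z/3)$. Bernstein's bound on the moment generating function gives
\[
\log\E e^{\theta(\mu_k-X_{k,t})}\le\frac{v^+\theta^2}{2(1-\theta/3)}=\theta z.
\]
So $\exp(\theta\sum_t(h-X_{k,t}))$ is a supermartingale, and the duel passes with probability at most $e^{-\theta a}\le1/(1+\theta a)$. The alarm probability given $k$ is therefore at least $2a(g_k-3\eps_T)_+/(v^++2D(a+1))$. By \eqref{eq:exch},
\[
\sum_{k\notin S}(g_k-3\eps_T)_+\ge\Delta_\mu(S)-3K\eps_T\ge(1-3K\eps_T/\Delta)\,\Delta_\mu(S).
\]
Averaging over $k$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:up}}
Call a slot \emph{clean} if the mean vector is constant on it, and \emph{dirty} otherwise. A clean audited slot is \emph{faulty} if an optimal incumbent raises an alarm, or if the estimate after an alarm selects a suboptimal super arm. By Lemma~\ref{lem:lp}, Hoeffding's inequality and \eqref{eq:sep}, a block contains a faulty slot with conditional probability at most $2T^{-3}$. So with probability at least $1-\delta/3$ no slot is faulty.

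Each block has length between $B$ and $B+2M=(1+o(1))B$. At most $N$ blocks are not contained in a single segment, and their regret is $O(\sqrt T)=o(\sqrt{T\ell})$. If no slot is faulty, the blocks contained in segment $i$ occur in the following order:
\begin{enumerate}
\item a run of $P_i\ge0$ blocks in which one suboptimal incumbent, with gap $g_i$, passes its audit;
\item at most one block with an alarm, whose regret is $O(\sqrt T)$;
\item blocks in which an optimal incumbent passes its audit.
\end{enumerate}

For the first group, put $\xi_i=\beta g_iP_i$, with $\xi_i=0$ if the run is empty. The regret of the run is at most $(1+o(1))B\xi_i/\beta$. By Lemma~\ref{lem:lp}(1), given the history before the run, $\Prob(\xi_i\ge z)\le e^{-z}$ for all $z\ge0$. Hence $\E\exp((1-1/\ell)\sum_i\xi_i)\le\ell^N$. By Markov's inequality, with probability at least $1-\delta/3$,
\[
\sum_i\xi_i\le\frac{\ell+\log3+N\log\ell}{1-1/\ell}=(1+o(1))\ell.
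\]
These blocks then contribute at most $(1+o(1))B\ell/\beta=(\gamma+o(1))\sqrt{T\ell}$.

In the third group, only audits incur regret. Segment $i$ contains at most $T_i/B$ blocks. In each, an audit of an optimal incumbent has regret in $[0,M\Dmax]$, with conditional mean at most $(c(\mu^i)+o(1))\beta$ by Lemma~\ref{lem:lp}(3). By the Azuma--Hoeffding inequality, with probability at least $1-\delta/3$ all such audits cost at most
\[
(\bar c+o(1))\frac{\beta T}B+O\big(M\sqrt{\ell T/B}\big)=\big(\bar c/\gamma+o(1)\big)\sqrt{T\ell}.
\]
A union bound finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:exp}}
Extend the instance beyond $T$ with constant means until the last block ends. This can only increase the regret. Let $t_0=T/\log T$, let $A$ be the number of alarms, and let $\phi_j$ be the value of $\phi$ after $j$ alarms. From $\phi_{j+1}^2=\phi_j^2+4+4/\phi_j^2$ we get $4(j+1)\le\phi_j^2\le4(j+1)+\sum_{i=1}^j1/i$. Therefore
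\begin{equation}\label{eq:phi}
\phi_j\le2\sqrt{j+1}+1/2.
\end{equation}

\emph{Regret of one block.} Condition on the history before a block that starts after $t$ rounds. Let $q$ be the probability of an alarm in it. Let $G$ be the sum of the incumbent's gaps over the clean slots. Since the audited slot is uniform, $q\ge(b-o(1))G/J$.

A clean slot with gap $g>0$ has expected regret at most $2Mg+2M\Dmax/J\le2Mg\,(1+\Dmax/(J\Delta))$. Since $2MJ\le B+2M$, these slots together cost at most $(1+o(1))qB/b+O(Mq)$. Clean slots with gap zero together cost at most $C+o(1)$. Each dirty slot costs $O(M)$.

\emph{The potential.} Put $s=t+t_0$ and $\Phi=\phi\sqrt{Cs/b}$. Since $B=o(s)$, the expected increase of $\Phi$ over the block is at least
\[
\phi\sqrt{C/b}\,\frac B{2\sqrt{s+B}}+q\,\frac2\phi\sqrt{Cs/b}=(1-o(1))\,C+\frac{qB}b.
\]
There are fewer than $N$ dirty slots, and the final value of $s$ is $(1+o(1))T$. Summing over blocks gives
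\begin{equation}\label{eq:pot}
\mR(T)\le(1+o(1))\sqrt{CT/b}\;\E\phi_A+O(M)(N+\E A).
\end{equation}

\emph{Counting alarms.} Call an audited slot \emph{bad} if it is dirty or faulty, and let $Y$ count these slots. Call an alarm \emph{good} if its slot is not bad. Between two consecutive alarms that are both good, the super arm selected at the first turns from optimal to suboptimal. There are at most $N^*-1$ such pairs. Every other good alarm is either the first alarm or follows one in a bad slot. Hence $A\le N^*+2Y$.

As in the previous proof, the expected number of faulty slots is $o(1)$. In particular, $\E A=O(N)$. A given dirty slot is audited with conditional probability $1/J\le M\phi/\sqrt{Cbt_0}$. Thus $\E Y\le o(1)+NM\,\E\phi_A/\sqrt{Cbt_0}$.

Let $z=\sqrt{\E A+1}$. By \eqref{eq:phi} and Jensen's inequality, $\E\phi_A\le2z+1/2\le3z$. For large $T$ we obtain $z^2\le N^*+2+6zNM/\sqrt{Cbt_0}$, and so
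\[
z\le\sqrt{N^*+2}+6NM/\sqrt{Cbt_0}.
\]
Substitute this into \eqref{eq:pot} and use $2\sqrt{N^*+2}+1/2\le2(\sqrt{N^*}+1)$. \qed

\subsection{Proofs of Corollaries~\ref{cor:up} and~\ref{cor:exp}}
For Corollary~\ref{cor:up}, substitute $\gamma$ into Theorem~\ref{thm:up}. Part 3 uses $c^*\le(K-m)/8$, from Proposition~\ref{prop:linear}. Uniformity holds because $\Theta$ is compact, so every sequence of instances with boundedly many segments has a convergent subsequence.

For Corollary~\ref{cor:exp}, Lemma~\ref{lem:lp} and $1-e^{-x}\ge x/(1+x)$ show that the LP audit with $\beta=3$ is a $(C,b)$-audit with $C=O(1)$ and $b=3/(1+3\Dmax)$. In the matroid case, use the duel audit with $a=\sqrt{1+v^+/(2D)}$. Lemma~\ref{lem:duel} then gives
\[
C/b=(K-m)(1+1/a)(v^+/2+D+Da)=(K-m)\big(\sqrt{v^+/2+D}+\sqrt D\big)^2.
\]
Both claims now follow from Theorem~\ref{thm:exp}. \qed

\section{Proofs of the Lower Bounds}\label{app:low}
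\subsection{Proof of Theorem~\ref{thm:low}}
Let $\Prob_0$ be the law of the interaction on the given instance, let $R_0$ be the regret computed with its means, and put $u=\sqrt{T\ell}$. If $\Prob_0(R_0>2\sqrt{\bar c}\,u)\ge1/2$, no modification is needed. Assume otherwise, and fix $\eps\in(0,1/2)$. No constant below depends on the policy, and the constants in $O(\eps)$ do not depend on $\eps$.

\emph{Step 1: fix the amount of exploration.} For each segment $i$ and each $S$ that is suboptimal in it, count the plays of $S$ in that segment. Round the count up to a multiple of $\eps u$. When $R_0\le2\sqrt{\bar c}\,u$, each count is at most $2\sqrt{\bar c}\,u/\Delta$, so only boundedly many rounded arrays can occur. One of them, $(n^i_S)$, occurs on an event $E_1$ with $\Prob_0(E_1)\ge p$, where $p>0$ does not depend on $T$. Set $n_S^i=0$ for optimal $S$, and define
\[
x_i=\sum_Sn^i_S\Delta_{\mu^i}(S),\qquad y=\eps+\sum_ix_i/u.
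\]
Then $\eps\le y=O(1)$, and $R_0\ge(y-O(\eps))u$ on $E_1$.

\emph{Step 2: choose the alternative.} Since $\sum_ix_i<yu$, some $i$ has $\alpha_ic(\mu^i)>0$ and $x_i<\alpha_ic(\mu^i)\,yu/\bar c$. By \eqref{eq:dual}, some $\lambda\in\mH(\mu^i)$, with $g=g_{\mu^i}(\lambda)$, satisfies
\[
\KL_{n^i}(\mu^i,\lambda)<g\alpha_iyu/\bar c.
\]

\emph{Step 3: choose the window.} Let $W=\lfloor(1-\eps)^3\bar c\,u/(gy)\rfloor$, which is of order $u$. Segment $i$ contains $(1+o(1))\alpha_iT/W$ disjoint windows of length $W$. For a window, let $V$ be the number of plays in it that are suboptimal for $\mu^i$. Let $Y=\sum_t\sum_{k\in S_t}\kl(\mu^i_k,\lambda_k)$, with $t$ ranging over the window. Only suboptimal plays contribute to $Y$.

On $E_1$, the average of $Y$ over windows is at most $(1+o(1))(1-\eps)^3\ell$, and the average of $V$ is $O(\ell)$. By Markov's inequality, for a large enough constant $Q$, a fraction at least $\eps/2$ of the windows satisfy
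\begin{equation}\label{eq:win}
Y\le(1-\eps)^2\ell\qquad\text{and}\qquad V\le Q\ell.
\end{equation}
So there is a deterministic window for which the event $E_2=E_1\cap\{\text{\eqref{eq:win} holds}\}$ has $\Prob_0(E_2)\ge p\eps/2$. Replace the means on this window by $\lambda$, and call the new law $\Prob_1$.

\emph{Step 4: change the measure.} Under $\Prob_0$, the quantity $\log(d\Prob_0/d\Prob_1)-Y$ is a sum of bounded martingale differences. They vanish except at suboptimal plays in the window. Stop the sum after $\lfloor Q\ell\rfloor$ such plays, which does not alter it on $E_2$. The stopped sum has variance $O(\ell)$, so it exceeds $\eps(1-\eps)\ell$ with probability $O(1/\ell)$. Hence, for large $T$, some event $E_3\subseteq E_2$ has $\Prob_0(E_3)\ge p\eps/4$ and satisfies $\log(d\Prob_0/d\Prob_1)\le(1-\eps)\ell$. It follows that
\[
\Prob_1(E_3)\ge(p\eps/4)\,\delta^{1-\eps}>\delta.
\]
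On $E_3$, the regret on the modified instance is at least
\[
R_0-Q\ell\Dmax+g(W-Q\ell)\ge\Big(y+\frac{(1-\eps)^3\bar c}y-O(\eps)-o(1)\Big)u\ge\big(2\sqrt{\bar c}-O(\eps)-o(1)\big)u.
\]
Taking $\eps$ small in terms of $\eta$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:lowexp}}
Fix $\eps\in(0,1/2)$ and put $x_0=c_0\log(1/\eps)/(\eps\Delta)$.

\begin{lemma}\label{lem:window}
Fix a policy, a window of $W$ rounds, and the means before the window. Suppose $c(\mu)\ge c_0$, and let $x$ be the expected regret in the window when its mean vector is $\mu$. There are $\lambda\in\mH(\mu)$ and a round in the window such that switching from $\mu$ to $\lambda$ at that round makes the expected regret in the window at least
\[
(1-\eps)^2\frac{c_0W}{x+x_0}-O(\sqrt{Wx}).
\]
\end{lemma}

\begin{proof}
Number the rounds of the window $1,\dots,W$, and let $\Prob_0$ be the law without a switch. Let $n$ be the vector of expected numbers of plays in the window. By \eqref{eq:dual}, some $\lambda\in\mH(\mu)$, with $g=g_\mu(\lambda)$, satisfies
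\[
\KL_n(\mu,\lambda)\le(1-\eps)W\kappa,\qquad\text{where }\kappa=\frac{g(x+x_0)}{(1-\eps)c_0W}.
\]
Let $W'=\lceil\eps W\rceil$, and consider switch times $\nu\le W-W'+1$ and lags $0\le j<W'$. There are at least $(1-\eps)W$ such times $\nu$. Let $F_t$ be the event that $S_t$ is optimal for $\mu$, and let $p_t=\Prob_0(F_t^c)$. Then $\sum_tp_t\le x/\Delta$.

Let $Z$ be the log-likelihood ratio of $\lambda$ against $\mu$ for rounds $\nu,\dots,\nu+j-1$. Since $\E_0e^Z=1$, we have $\E_0Z_+^2\le2$. Use the tangent bound $e^Z\ge e^{-j\kappa}(1+j\kappa+Z)$, whose right side is at most $1+Z_+$. With the Cauchy--Schwarz inequality, the law $\Prob_\nu$ under a switch at $\nu$ satisfies
\[
\Prob_\nu(F_{\nu+j})=\E_0\big[e^Z\mathbf 1_{F_{\nu+j}}\big]\ge e^{-j\kappa}(1+j\kappa+\E_0Z)-3\sqrt{p_{\nu+j}}.
\]
Each round enters $Z$ for at most $j$ values of $\nu$. So the average of $-\E_0Z$ over $\nu$ is at most $j\kappa$. The average of $\sqrt{p_{\nu+j}}$ is $O(\sqrt{x/W})$. After the switch, each event $F_t$ costs $g$. Thus some $\nu$ gives expected regret at least
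\[
g\sum_{j<W'}e^{-j\kappa}-O(\sqrt{Wx})\ge\frac{g(1-e^{-\kappa W'})}\kappa-O(\sqrt{Wx}).
\]
Finally, $\kappa W'\ge\eps\Delta x_0/c_0=\log(1/\eps)$.
\end{proof}

Put $\omega=2x_0/(\eps^2\sqrt{c_0})$ and $W=\lceil\omega\sqrt{T/H}\rceil$. Let $P=\lfloor T/W\rfloor-H=(1+o(1))T/W$. We build the instance one window at a time, using counters $(p,h)$ that start at $(P,H)$. We stop once $p<\eps^2P$ or $h<\eps^2H$, and keep the means constant afterwards. Until then, the threshold $\theta=\sqrt{c_0Wh/p}$ satisfies $x_0/\eps\le\theta=O(1)$ for large $T$.

For the next window, take any $\mu$ with $c(\mu)\ge c_0$, and let $x$ be as in Lemma~\ref{lem:window}.
\begin{itemize}
\item If $x\ge(1-\eps)\theta$, use $\mu$ throughout the window and decrease $p$ by one. The expected regret in the window is at least $(1-\eps)\sqrt{c_0Wh/p}$.
\item Otherwise $x+x_0\le\theta$. Use the switch from Lemma~\ref{lem:window} and decrease $h$ by one. Since $W\to\infty$, the expected regret in the window is at least $(1-\eps)^3\sqrt{c_0Wp/h}$.
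\end{itemize}
Each $x$ is a deterministic number, so the instance is fixed in advance.

In both cases, the regret is at least $(1-\eps)^3-o(1)$ times the decrease of $\Psi=2\sqrt{c_0Wph}$. Initially $\Psi=(2+o(1))\sqrt{c_0HT}$, and at the end it has fallen to at most $\eps$ times this value. So $\mR(T)\ge(2(1-\eps)^4-o(1))\sqrt{c_0HT}$, where $\eps$ is arbitrary.

Returning to the same $\mu$ after each switch gives $N\le2H+1$. Under the additional hypothesis, follow each switch to $\lambda$ by a vector $\mu$ that has the same optimal super arms as $\lambda$, and keep it until the next switch. Then also $N^*\le H+1$. \qed

\subsection{Proof of Corollary~\ref{cor:exact}}
\emph{Part 1.} The upper bound is Corollary~\ref{cor:up}(2); if $c^*=0$, take $\gamma$ arbitrarily small. For the lower bound, apply Theorem~\ref{thm:low} to a stationary instance with $c(\mu)$ close to $c^*$. The modified instance has at most three segments.

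\emph{Part 2.} Proposition~\ref{prop:linear} gives $c^*\le(K-m)/8$. Fix a super arm $S$ and a small $\zeta>0$. Let $\mu_k=1/2+\zeta$ on $S$ and $\mu_k=1/2$ elsewhere. Then $|\mU(\mu)|=K-m$, and the lower bound of Proposition~\ref{prop:linear} applies with $I'=[1/2,1/2+2m\zeta]$. Now let $\zeta\to0$.

\emph{Part 3.} The upper bound is Corollary~\ref{cor:exp}. For the lower bound, let $z$ be the midpoint of $I$. For each basis $S$, choose $\mu^S$ with coordinates in $(z,z+D/6)$ on $S$ and in $(z-D/6,z)$ elsewhere. Take these coordinates to be linearly independent over the rationals. For $k\notin S$, put $e_k=\min_{j\in E_k}\mu_j^S-\mu^S_k>0$, and obtain $\lambda^{S,k}\in I^K$ from $\mu^S$ by adding $2e_k$ to coordinate $k$.

Let $\Theta'$ be the finite set of all these vectors. It lies in $\Theta(I,\Delta)$ for small $\Delta$. Each of its members has distinct coordinates, and hence a unique optimal basis. Relative to $\Theta'$, the vector $\lambda^{S,k}$ is a hidden alternative to $\mu^S$ with gap at least $e_k$. By \eqref{eq:quad}, every feasible allocation $w$ has $w(k)e_k\ge v^-/2$ for all $k\notin S$. Inequality \eqref{eq:exch} gives $\Delta_{\mu^S}(S')\ge\sum_{k\in S'\setminus S}e_k$, so $w$ costs at least $(K-m)v^-/2$. Apply the second statement of Theorem~\ref{thm:lowexp} to $\Theta'$ with $c_0=(K-m)v^-/2$. \qed

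\subsection{Proof of Proposition~\ref{prop:sep}}
Fix an integer $n\ge1$ and put $\zeta=1/(16\sqrt n\,m^{1/4})$. Let $\mF$ consist of one set $S^*$ of $m$ base arms and all $m$-subsets of the other $2m$ base arms. Under $\mu$, the arms of $S^*$ have mean $1/2+\zeta$ and the others have mean $1/2$. For $s\in\{-1,1\}^{2m}$, the vector $\lambda^s$ changes the latter means to $1/2+4\zeta s_k$. Let $\Theta$ consist of $\mu$ and all $\lambda^s$. All gaps are multiples of $\zeta$, and $D=8\zeta$ is small for large $n$. Proposition~\ref{prop:linear} gives $c^*\le m/4$.

We use the standard random-sign argument \citep{ingster03}. Compare $n$ samples of all $2m$ outside arms under $\mu$ and under $\lambda^s$ with uniform $s$. The $\chi^2$-divergence of the mixture from the law under $\mu$ satisfies
\[
1+\chi^2=\E_{s,s'}\prod_k(1+64\zeta^2s_ks'_k)^n\le\cosh(64\zeta^2n)^{2m}\le e^{1/16}.
\]
So the total variation distance is below $0.13$. Also, with probability at least $1-e^{-m/16}>0.91$, the vector $s$ has at least $3m/4$ positive entries. In that case $\Delta_{\lambda^s}(S^*)\ge\zeta m$.

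Take a window of $W=\lceil\sqrt{nT/H}\rceil$ rounds, with the earlier means fixed. Suppose its expected regret under $\mu$ is below $\zeta mn/4$. Let $E$ be the event that at most $n$ plays in the window differ from $S^*$. By Markov's inequality, $E$ has probability at least $3/4$ under $\mu$. Among the window's observations of outside arms, $E$ depends only on those from the first $n$ such plays. Under the mixture, $E$ and $\Delta_{\lambda^s}(S^*)\ge\zeta m$ therefore hold together with probability at least $0.75-0.13-0.09>1/2$. So some $\lambda^s$ gives expected regret at least $\zeta m(W-n)/2$ in the window.

Process the windows in order. Use such a $\lambda^s$ whenever the supposition holds, up to $H$ times, and use $\mu$ otherwise. Then $N\le2H+1$ and
\[
\mR(T)\ge\zeta m\min\Big\{\frac{H(W-n)}2,\ \frac{n(\lfloor T/W\rfloor-H)}4\Big\}=\Big(\frac1{64}-o(1)\Big)m^{3/4}\sqrt{HT}.
\]
This completes the proof. \qed

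\end{document}
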